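\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\boxit}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}
\def\R{\mathbb{R}}
\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\tm{\mathsf{Trim}}
\def\avg{\mathsf{Avg}}
\def\cge{\mathsf{CGE}}

\title{Byzantine Fault-Tolerance in Peer-to-Peer Gradient-Descent:\\ A Short Proof by One-Step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit distributed gradient-descent in a peer-to-peer system of $n$ agents, up to $f$ of which are Byzantine faulty. Gupta and Vaidya (2021) showed that if the costs have {\em $2f$-redundancy} and $f/n$ is below an explicit threshold, then trimming the received estimates and eliminating the longest received gradients leads every non-faulty agent to the exact minimum point of the non-faulty aggregate cost.

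We give a short, self-contained proof of their theorem, for the same algorithm and the same threshold. We follow the smallest axis-parallel box containing the non-faulty estimates. Every corner of the new box is an inexact gradient step from a point in a shrunken copy of the old box. As a result, one potential function contracts in every iteration with a small enough step-size, which proves consensus and optimality together. The same inequality gives linear convergence for a small constant step-size.
\end{abstract}

\tableofcontents

\section{Introduction}

In peer-to-peer (P2P) distributed optimization, each of $n$ agents holds a cost function $Q_i:\R^d\to\R$, and the agents exchange messages in order to agree on a point of
\[
\arg\min_{x\in\R^d}\ \sum_{i=1}^n Q_i(x).
\]
For instance, $Q_i(x)$ may be the loss of a model $x$ on the data of agent $i$. In distributed gradient-descent~\cite{NO}, each agent repeatedly averages its estimate with those of its peers and takes a gradient step. One dishonest peer is enough to move such an average anywhere.

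\subsection{Byzantine fault-tolerance}

Suppose that up to $f$ agents are Byzantine faulty~\cite{LSP}, so that nothing is assumed about their messages. Let $\H$ be the set of the remaining, non-faulty, agents. Throughout, $|\H|\ge n-f$ and $n>2f\ge0$. The next two notions are due to Gupta and Vaidya~\cite{GVpodc,GV}.

\begin{definition}[{\bf $f$-resilience}]
An algorithm is {\em $f$-resilient} if, however the faulty agents behave, the agents in $\H$ all compute the same minimum point of $\sum_{i\in\H}Q_i$.
\end{definition}

\begin{definition}[{\bf $2f$-redundancy}]\label{def:red}
The non-faulty agents have {\em $2f$-redundancy} if, whenever $\widehat S\subseteq S\subseteq\H$ with $|S|=n-f$ and $|\widehat S|\ge n-2f$, the functions $\sum_{i\in\widehat S}Q_i$ and $\sum_{i\in S}Q_i$ have the same non-empty set of minimum points in $\R^d$.
\end{definition}

That these minimum points exist is implicit in~\cite{GV}; see the remark in Appendix~\ref{app:red}. For convex differentiable costs, $2f$-redundancy is necessary for $f$-resilience~\cite{GVpodc}.

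\medskip
{\bf System architecture:} As in~\cite{GV}, the agents communicate in synchronous rounds over a complete network, without a server. A faulty agent may tell different things to different agents.

\subsection{Summary of our contributions}

The subject of this paper is the main theorem of Gupta and Vaidya~\cite[Theorem~1]{GV}.

\begin{theorem*}[Informal]
Let the non-faulty costs have $2f$-redundancy, $\mu$-Lipschitz gradients, and a $\lambda$-strongly convex average. Then the algorithm of Section~\ref{sec:algo} is $f$-resilient whenever $f/n<\lambda/(\lambda+2\sqrt d\,\mu)$.
\end{theorem*}

\begin{itemize}
\item We derive this theorem from one inequality about one iteration. Let $D_t$ be the diameter of the bounding box of the non-faulty estimates, and let $R_t$ be the largest distance from a point of that box to the solution. For a constant $c>0$ and every small enough step-size $\eta_t$,
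\[
R_{t+1}^2+D_{t+1}^2\ \le\ (1-c\,\eta_t)\left(R_t^2+D_t^2\right).
\]
The argument takes about a page and uses three auxiliary facts, each proved in an appendix in a few lines. It invokes no result from the literature on consensus or fault-tolerance.

\item The proof also gives more than the original statement. The step-sizes need not be monotone or square-summable, and a small constant step-size yields linear convergence to the exact solution. Moreover, $\sqrt d$ in the threshold can be replaced by $\sqrt{\min\{d,n\}}$.
\end{itemize}

\subsection{Related work}

The only earlier proof of the theorem that we know of is the original one~\cite{GV}, which takes about twenty pages with its appendices. It first bounds the filtered gradients uniformly. It then bounds the projection errors in order to import a consensus estimate of Su and Vaidya~\cite{SV}, which rests on products of stochastic matrices. Next it shows that the disagreements, weighted by the step-sizes, are summable. A coordinate-by-coordinate descent estimate, a convergence criterion of Bottou~\cite{Bottou} and an argument by contradiction finish the proof. Zhai et al.~\cite{Zhai} follow the same route for a variant of the algorithm on incomplete networks, under a more restrictive bound on $f$.

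We retain three ingredients of~\cite{GV}. Their Lyapunov function, built from an extreme agent in each coordinate, equals our $R_t^2$. Our Claim~\ref{clm:cge} is a vector form of the estimate behind their Claim~2. Our Lemma~\ref{lem:red} is a known consequence of redundancy~\cite{GVpodc,GVres}. We depart from them by treating each corner of the box as a single gradient-descent iterate, and by bounding every error in terms of $R_t$ and $D_t$ themselves. No error then has to be summed over time. This removes the uniform gradient bound, the matrix-product estimate, the analysis of projection errors, the summability claim, and the convergence criterion with its closing contradiction.

Other ideas that we use are also known. That trimmed averaging shrinks the range of the non-faulty values (Claim~\ref{clm:trim}) is classical in approximate agreement; see Dolev et al.~\cite{Dolev} and Vaidya et al.~\cite{VTL}. Proving it by comparison with a median is a standard device there. The bounding box is the {\em trusted box} of Cambus and Melnyk~\cite{CM}, and coordinate-wise diameters are used by El-Mhamdi et al.~\cite{jungle}. Gaucher et al.~\cite{GDH} treat robust aggregates as inexact gradients. Coupling the optimization error with the consensus error is common in fault-free optimization, e.g., see~\cite{QL}.

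Linear rates are known for other fault-tolerant P2P algorithms. Gupta et al.~\cite{GDV} obtain one when each agent projects onto the set of minimum points of its own cost. Kuwaranancharoen and Sundaram~\cite{KS} prove linear convergence to a ball around the solution, when every local cost is strongly convex and each agent uses only its own gradient. Neither result covers the algorithm studied here.

\section{The Algorithm of Gupta and Vaidya}\label{sec:algo}

This section recalls the algorithm of~\cite{GV} without change.

\subsection{Notations and Definitions}

We write $x[k]$ for the $k$-th coordinate of $x\in\R^d$, and $\norm{\cdot}$ for the Euclidean norm. A {\em box} is a product of $d$ compact intervals, possibly degenerate. A {\em corner} of a box is a point whose every coordinate is an endpoint of the corresponding interval. For $\xi>0$, let $\X=[-\xi,\xi]^d$. The Euclidean projection $P_\X$ onto $\X$ clips each coordinate separately to $[-\xi,\xi]$, and hence does not increase distances.

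\medskip
{\bf Trimming ($\tm_f$)} sorts a list of real numbers and deletes its first $f$ and last $f$ entries. The arithmetic mean of a list is denoted by $\avg$.

\medskip
{\bf Comparative Gradient Elimination ($\cge_f$)} sorts $n$ vectors by norm, with ties broken arbitrarily, deletes the $f$ longest, and returns the sum of the rest.

\subsection{Steps in each iteration $t$}\label{sub:steps}

The cube $\X$ is chosen large enough to contain a solution.

\begin{assumption}[{\bf Existence}]\label{asp:exist}
Some point $x^*\in\X$ minimizes $\sum_{i\in\H}Q_i$ over $\R^d$.
\end{assumption}

Each agent $i\in\H$ starts from any $x_i^0\in\X$. In iteration $t$ it obtains an estimate $m_{ij}^t$ and a gradient $g_{ij}^t$ from each agent $j$. If $j\in\H$, including $j=i$, then $m_{ij}^t=x_j^t$ and $g_{ij}^t=\nabla Q_j(x_j^t)$. Otherwise both vectors are arbitrary. Agent $i$ computes
\[
z_i^t[k]=\avg\left\{x_i^t[k],\ \tm_f\{m_{ij}^t[k]:j\ne i\}\right\}\quad(1\le k\le d),
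\qquad
h_i^t=\cge_f\{g_{i1}^t,\ldots,g_{in}^t\}.
\]

\boxit{{\bf Local update rule:} With step-size $\eta_t>0$, each agent $i\in\H$ sets
\begin{equation}\label{eqn:update}
x_i^{t+1}=P_\X\left(z_i^t-\eta_t\,h_i^t\right).
\end{equation}}

\section{Fault-Tolerance Property}

The remaining assumptions are also those of~\cite{GV}. The individual costs need not be convex.

\begin{assumption}[{\bf Lipschitz continuous gradients}]\label{asp:lip}
The costs $Q_i$, $i\in\H$, are differentiable, and there is $\mu>0$ with $\norm{\nabla Q_i(x)-\nabla Q_i(y)}\le\mu\norm{x-y}$ for all $i\in\H$ and $x,y\in\X$.
\end{assumption}

\begin{assumption}[{\bf Strongly convex global cost}]\label{asp:cvx}
There is $\lambda>0$ such that $Q_\H=\frac1{|\H|}\sum_{i\in\H}Q_i$ satisfies $\iprod{x-y}{\nabla Q_\H(x)-\nabla Q_\H(y)}\ge\lambda\norm{x-y}^2$ for all $x,y\in\X$.
\end{assumption}

\begin{assumption}[{\bf Diminishing step-sizes}]\label{asp:step}
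The sequence $\{\eta_t\}$ is non-increasing, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.
\end{assumption}

Redundancy enters only through the following lemma, proved in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:red}
Under Assumptions~\ref{asp:exist} and~\ref{asp:lip} and $2f$-redundancy, if $f\ge1$ then $\nabla Q_i(x^*)=0$ for every $i\in\H$.
\end{lemma}

The {\em fault-tolerance margin} of~\cite{GV} is
\[
\alpha=\frac{\lambda}{\lambda+2\sqrt d\,\mu}-\frac fn .
\]
We also use three constants, which we have not tried to optimize:
\[
c=\lambda(n-f)-2\sqrt d\,\mu f=n\bigl(\lambda+2\sqrt d\,\mu\bigr)\alpha,
\qquad L=4\sqrt d\,n\mu,
\qquad \bar\eta=\frac{c}{18\,nL^2}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:exist}--\ref{asp:cvx} and $2f$-redundancy hold, and let $\alpha>0$. If $\sum_t\eta_t=\infty$ and $\eta_t\le\bar\eta$ for all large $t$, then the iterates~\eqref{eqn:update} satisfy
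\[
\lim_{t\to\infty}x_i^t=x^*,\qquad\forall i\in\H.
\]
For a constant step-size $\eta\le\bar\eta$, moreover, $\norm{x_i^t-x^*}^2\le8d\xi^2(1-c\eta)^t$ for all $i\in\H$ and $t\ge0$.
\end{theorem}

Assumption~\ref{asp:step} forces $\eta_t\to0$, so Theorem~\ref{thm:main} contains~\cite[Theorem~1]{GV}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Assumptions~\ref{asp:lip} and~\ref{asp:cvx} give $\lambda\le\mu$. Hence $\alpha>0$ implies $n>3f$ and $0<c\le\lambda(n-f)\le L$. Let $G=\sum_{j\in\H}\nabla Q_j$. As $G(x^*)=0$, the same two assumptions give, for all $y\in\X$,
\begin{equation}\label{eqn:G}
\iprod{y-x^*}{G(y)}\ge\lambda(n-f)\norm{y-x^*}^2,
\qquad
\norm{G(y)}\le n\mu\norm{y-x^*}.
\end{equation}
Let $B_t\subseteq\X$ be the smallest box containing $\{x_i^t:i\in\H\}$, and define
\[
R_t=\max_{y\in B_t}\norm{y-x^*},
\qquad
D_t=\max_{y,y'\in B_t}\norm{y-y'}.
\]
Both maxima are attained at corners, and $D_t\le2R_t$.

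Fix an iteration $t$ with $\eta_t\le\bar\eta$, and write $\eta,R,D$ for $\eta_t,R_t,D_t$. Since $c\le L$, we have $\eta L\le1/(2n)$. We need one fact about each of the two filters.

\boxit{\begin{claim}\label{clm:trim}
There is a box $Z\subseteq B_t$ of diameter $(1-1/n)D$ that contains $z_i^t$ for every $i\in\H$.
\end{claim}}

\boxit{\begin{claim}\label{clm:cge}
For every $i\in\H$ and $y\in B_t$, we have $\norm{h_i^t-G(y)}\le2f\mu R+n\mu D$.
\end{claim}}

\noindent(The claims are proved in Appendices~\ref{app:trim} and~\ref{app:cge}.)

\medskip
{\bf Every new corner is an inexact gradient step.}
Let $w$ be a corner of $B_{t+1}$. For each $k$, pick an agent $i_k\in\H$ with $w[k]=x_{i_k}^{t+1}[k]$, and define vectors $z$ and $h$ by $z[k]=z_{i_k}^t[k]$ and $h[k]=h_{i_k}^t[k]$. Since $P_\X$ acts coordinate-wise and $Z$ is a box,
\begin{equation}\label{eqn:corner}
w=P_\X(z-\eta h),\qquad z\in Z\subseteq B_t .
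\end{equation}
Claim~\ref{clm:cge} with $y=z$ bounds every coordinate of $h-G(z)$, so
\begin{equation}\label{eqn:err}
\norm{h-G(z)}\le\sqrt d\,(2f\mu R+n\mu D).
\end{equation}
Together with~\eqref{eqn:G}, $2f<n$ and $D\le2R$, this gives $\norm h\le n\mu R+3\sqrt d\,n\mu R\le LR$.

\medskip
{\bf The new box.}
Apply~\eqref{eqn:corner} to two opposite corners of $B_{t+1}$. As $P_\X$ does not increase distances,
\begin{equation}\label{eqn:D}
D_{t+1}\le(1-1/n)D+2\eta LR .
\end{equation}
Now apply~\eqref{eqn:corner} to a corner farthest from $x^*=P_\X(x^*)$. By~\eqref{eqn:G}, \eqref{eqn:err}, $\norm{z-x^*}\le R$ and $2\eta\lambda(n-f)\le1$,
\begin{align}
R_{t+1}^2
&\le\norm{z-x^*}^2-2\eta\iprod{z-x^*}{G(z)}-2\eta\iprod{z-x^*}{h-G(z)}+\eta^2\norm h^2\nonumber\\
&\le\bigl(1-2\eta\lambda(n-f)\bigr)R^2+2\eta\sqrt d\,R\,(2f\mu R+n\mu D)+\eta^2L^2R^2\nonumber\\
&\le\left(1-2c\eta+\eta^2L^2\right)R^2+\eta LRD.\label{eqn:R}
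\end{align}

{\bf Contraction.}
Add the square of~\eqref{eqn:D} to~\eqref{eqn:R}, and use the arithmetic-geometric mean inequality in the form $5\eta LRD\le13n\eta^2L^2R^2+D^2/(2n)$:
\begin{align}
R_{t+1}^2+D_{t+1}^2
&\le\left(1-2c\eta+5\eta^2L^2\right)R^2+5\eta LRD+\left(1-\tfrac1n\right)D^2\nonumber\\
&\le\left(1-2c\eta+18n\eta^2L^2\right)R^2+\left(1-\tfrac1{2n}\right)D^2\nonumber\\
&\le(1-c\eta)\left(R^2+D^2\right).\label{eqn:contract}
\end{align}
The last step uses $18n\eta L^2\le c$ and $c\eta\le1/(2n)$.

Inequality~\eqref{eqn:contract} holds for all large $t$. Since $0\le1-c\eta_t\le e^{-c\eta_t}$ for such $t$, and $\sum_t\eta_t=\infty$, we get $R_t^2+D_t^2\to0$. Thus $\norm{x_i^t-x^*}\le R_t\to0$ for every $i\in\H$. For a constant step-size, iterate~\eqref{eqn:contract} from $t=0$ and use $R_0^2+D_0^2\le8d\xi^2$. \qed

\medskip
{\bf Remark (high dimension):} The vector $h$ takes its coordinates from the set of agents $I=\{i_1,\ldots,i_d\}$. Hence $\norm{h-G(z)}^2\le\sum_{i\in I}\norm{h_i^t-G(z)}^2$, where $|I|\le\min\{d,n\}$. So~\eqref{eqn:err} holds with $\sqrt{\min\{d,n\}}$ in place of $\sqrt d$. With the same replacement in $\alpha$, $c$ and $L$, Theorem~\ref{thm:main} and its proof remain valid.

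\section{Summary}

We have reproved the theorem of Gupta and Vaidya on the $f$-resilience of P2P gradient-descent by examining what one iteration does to the bounding box of the non-faulty estimates. Trimming shrinks the box, and the filtered gradients pull its corners toward the solution. The two effects combine into the contraction~\eqref{eqn:contract}, from which consensus, optimality and a convergence rate all follow.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:red}}\label{app:red}

\begin{proof}
Consider the sums $\sum_{j\in S}Q_j$ with $S\subseteq\H$ and $|S|=n-f$. Two sets $S$ that differ by one exchange share $n-f-1\ge n-2f$ agents, and any two are linked by such exchanges. By redundancy, all these sums therefore have the same non-empty set $M$ of minimum points. Their total is then minimized exactly on $M$, and it is a positive multiple of $\sum_{j\in\H}Q_j$. Hence $x^*\in M$. Given $i\in\H$, choose $S\ni i$. By redundancy, $x^*$ minimizes both $\sum_{j\in S}Q_j$ and $\sum_{j\in S\setminus\{i\}}Q_j$. Subtracting their gradients at $x^*$ gives $\nabla Q_i(x^*)=0$.
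\end{proof}

{\bf Remark (not used in the proof):} In~\cite{GV}, redundancy is written as an equality of $\arg\min$ sets, and is taken to imply that these sets contain $x^*$. The word ``non-empty'' in Definition~\ref{def:red} records this reading, and is automatic if $|\H|=n-f$. The theorem would be false if empty sets were allowed. Take $n=4$ and $f=d=\xi=1$, with no agent actually faulty, and let $Q_i'(x)=P_\X(x)+\beta_i$ with $\beta=(4,4,4,-12)$. No sum of two or three costs has a minimum point, while $x^*=0$, $\lambda=\mu=1$ and $\alpha=1/12$. If all agents start at $-1$, then $h_i^t=9$ and they stay at $-1$ forever.

\section{Appendix: Proof of Claim~\ref{clm:trim}}\label{app:trim}

\begin{proof}
Fix a coordinate $k$. Among the values $x_j^t[k]$, $j\in\H$, let $a$ be the smallest, $b$ the largest, and $p$ a median. Since $n>3f$, we have $|\H|\ge2f+1$. So at least $f+1$ of these values are $\le p$, and at least $f+1$ are $\ge p$.

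Consider the $n-2f$ numbers that an agent $i\in\H$ averages to obtain $z_i^t[k]$. They all lie in $[a,b]$, because at most $f$ received values lie outside $[a,b]$ and trimming deletes them. At least one of them is $\le p$. Indeed, if the agent's own value exceeds $p$, then it receives $f+1$ values $\le p$. The $(f+1)$-th smallest received value is then $\le p$, and it survives trimming, as $n\ge2$ and $n>3f$ give $n-1\ge2f+1$. Symmetrically, at least one of the averaged numbers is $\ge p$. Each number has weight at least $1/n$ in the average, so
\[
a+\frac{p-a}{n}\ \le\ z_i^t[k]\ \le\ b-\frac{b-p}{n}.
\]
This subinterval of $[a,b]$ has length $(1-1/n)(b-a)$ and does not depend on $i$. Let $Z$ be the product of these subintervals over all $k$.
\end{proof}

\section{Appendix: Proof of Claim~\ref{clm:cge}}\label{app:cge}

\begin{proof}
Let $g=\sum_{j\in\H}\nabla Q_j(x_j^t)$. By Assumption~\ref{asp:lip}, $\norm{g-G(y)}\le n\mu D$, so it suffices to show that $\norm{h_i^t-g}\le2f\mu R$. If $f=0$, then $h_i^t=g$. If $f\ge1$, Lemma~\ref{lem:red} gives $\norm{\nabla Q_j(x_j^t)}\le\mu\norm{x_j^t-x^*}\le\mu R$ for all $j\in\H$. Thus at most $f$ of the vectors $g_{ij}^t$ are longer than $\mu R$, and $\cge_f$ deletes them. Now $h_i^t-g$ is the sum of at most $f$ retained faulty vectors, minus the sum of at most $f$ deleted non-faulty gradients. Each of these vectors has norm at most $\mu R$.
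\end{proof}

\end{document}
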